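# On the Computational Efficiency of BART in High Dimensions: Leap Complexity Governs the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With a sparsity prior, the posterior of Bayesian Additive Regression Trees (BART) can identify a few relevant features among exponentially many. Existing analyses of the sampler hold the number of features $d$ fixed, so they do not say how long this search takes. We determine its length for every sparse regression function of independent discrete features, working with the backfitting sampler itself. Suppose the split probabilities have a Dirichlet prior of small concentration, there are at least two trees, and the working noise variance is large enough. Then $O(\log d)$ observations suffice, and the sampler reaches its posterior after $d^{\ell}$ iterations, up to polylogarithmic factors. Here $\ell$ is the leap complexity of the regression function, which is also the optimal exponent for correlational statistical query algorithms. Before that time, no linear combination of the draws is consistent. We give corresponding bounds when the noise variance is sampled. The default uniform prior behaves differently: for every $s\ge3$, there is a function of $s$ features with $\ell=1$ on which the sampler needs at least order $d^{s-1}$ iterations, with a probability that approaches one as trees are added.

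## 1 Introduction

### 1.1 BART with many features

BART (Chipman et al., 2010) models a regression function as a sum of random trees and is a standard tool in prediction and causal inference. Its default prior draws the feature of each split uniformly from the $d$ available. Linero (2018) replaced the uniform distribution by a random probability vector with a Dirichlet prior. Tree ensemble posteriors built on this prior adapt to sparsity, and contract at nearly minimax rates even when $d$ far exceeds the sample size $n$ (Linero and Yang, 2018; Jeong and Ročková, 2023).

### 1.2 The search for relevant features and its significance

These guarantees concern the exact posterior. The sampler has to find the relevant features by trying them at random, and a feature that acts only through an interaction looks useless until its partners are in place. This obstacle is severe for greedy trees. They need $\exp(\Omega(d))$ observations for every Boolean function that lacks the merged-staircase property (Tan et al., 2024b). It is natural to ask whether the stochastic search in BART does better, and at what cost.

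The empirical evidence on the role of the prior is mixed. Caron et al. (2022) report that the Dirichlet prior makes the chain concentrate much faster. In Experiment 3 of Tan et al. (2024a), it improves prediction on sparse problems but does not improve convergence diagnostics.

### 1.3 Prior theoretical work

Ronen et al. (2022) and Kim and Ročková (2023) studied single-tree samplers. The work closest to ours is Tan et al. (2024a), who analyzed an ensemble sampler with all leaf parameters integrated out. For fixed $d$, they proved hitting time lower bounds that grow with $n$. For additive functions, they showed that more trees, multi-step proposals or a higher temperature reduce this growth. Their Section 8 lists four gaps that we address: dependence on $d$, non-additive functions, the backfitting sampler, and the error of the averaged output.

Yang et al. (2016) proved polynomial mixing for variable selection in linear models, under conditions that let the chain progress one variable at a time. Pure interactions rule out such progress.

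Leap complexity was introduced by Abbe et al. (2023), who conjectured that it determines the training time of neural networks. Joshi et al. (2024) showed that, for product distributions, the correlational statistical query complexity of finding the relevant features is of order $d^{\ell}$. We know of no earlier result that identifies the dependence on $d$ for a BART sampler.

### 1.4 Main contributions

- *Matching bounds under the Dirichlet prior.* For every sparse function and any fixed number $m\ge2$ of trees, the mixing time from trivial trees is $d^{\ell}$ up to polylogarithmic factors, for suitable hyperparameters (Theorem 5.1 and Corollary 5.2). The sampler thus learns in polynomial time, from $O(\log d)$ observations, functions that greedy trees cannot learn from polynomially many. Theorem 5.3 treats the untempered posterior with unknown variance.

- *Lower bounds on the output.* Our lower bounds apply to every linear combination of the draws. They are therefore unaffected by averaging, burn-in or the non-identifiability of tree structures.

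- *An unbounded polynomial separation between the priors.* Under the uniform prior, a function with $\ell=1$ can require order $d^{s-1}$ iterations (Theorem 6.1). Neither more trees nor a higher temperature removes this obstruction.

## 2 Generative model and Bayesian model

### 2.1 Generative model

We observe $n$ independent copies of $(x,y)$, where $x\in[B]^d$, $[B]=\{1,\dots,B\}$ and $y=f^*(x)+\epsilon$. The function $f^*$ is fixed and depends on exactly the features in $S=\{1,\dots,s\}$, with $s\ge1$. The sampler does not know $S$.

The features $x_1,\dots,x_s$ have fixed laws and are independent of each other and of the block of remaining features. The remaining features may be dependent. Every feature takes each value with probability bounded away from zero. Norms of functions are $L^2$ norms under the law of $x$.

We assume $\mathbb E[e^{t\epsilon}\mid x]\le e^{t^2v_0/2}$ for all real $t$, and put
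$$v=v_0+\tfrac14(\max f^*-\min f^*)^2 .$$

### 2.2 Bayesian model specification

A *tree structure ensemble* (TSE) $\mathfrak E$ is a list of $m$ binary trees with their splitting rules. Its *active set* $A(\mathfrak E)$ consists of the features that it splits on. Together with leaf parameters $\mu=(\mu_1,\dots,\mu_m)$, it defines a sum-of-trees function $F$. The likelihood is that of $y=F(x)+\mathcal N(0,\sigma^2)$.

Under the prior, a node at depth $k$ is split with probability $\gamma(1+k)^{-\beta}$, where $0<\gamma<1$ and $\beta>0$. The split feature is drawn from a probability vector $w$, and the threshold is uniform on $[B-1]$. Leaf parameters are independent $\mathcal N(0,\sigma_\mu^2)$. We compare two choices of $w$:

- the *uniform prior*, $w=(1/d,\dots,1/d)$;
- the *Dirichlet prior*, $w\sim\operatorname{Dir}(\alpha/d,\dots,\alpha/d)$.

The joint prior is conditioned on every leaf being a nonempty subset of $[B]^d$. The quantities $m\ge2$, $\gamma$, $\beta$ and $\sigma_\mu$ are fixed.

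### 2.3 Asymptotic regimes

We study the Dirichlet prior in two regimes. In each, $N$ is the effective sample size.

**Regime F (fixed variance).** The working variance satisfies $\sigma^2\ge v$ and may depend on $n$. For a sufficiently large constant $C_0$,
$$N:=n/\sigma^2\to\infty,\qquad N\ge C_0\log(d/\alpha),\qquad \alpha\le N^{-C_0}.$$
Choosing $\sigma^2$ above the noise variance amounts to tempering the likelihood.

**Regime E (estimated variance).** The noise is $\mathcal N(0,v_0)$ with $v_0>0$, independent of $x$. The precision $1/\sigma^2$ has a fixed gamma prior with shape $b_1/2$ and rate $b_2/2$. We take $d\to\infty$, $N:=n$, and
$$\alpha=d^{1-\xi}\ \text{ for a fixed }\ \xi>v/v_0,\qquad n/\log d\to\infty,\qquad n=d^{o(1)} .$$
Dirichlet parameters $d^{-\xi}$ with $\xi>1$ are the ones used in the contraction theory cited in Section 1.1.

## 3 Sampling from BART via backfitting

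### 3.1 The sampler

One iteration consists of the following *updates* (Chipman et al., 2010; Linero, 2018).

1. Under the Dirichlet prior, draw $w\sim\operatorname{Dir}(\alpha/d+c_1,\dots,\alpha/d+c_d)$, where $c_i$ counts the splits on feature $i$.
2. For each tree $j=1,\dots,m$ in turn:
   - Draw a *candidate* feature from $w$ and, independently, a move type.
   - Propose the move, and accept it by the Metropolis–Hastings rule, with $\mu_j$ integrated out and all other parameters held fixed.
   - Redraw $\mu_j$ from its full conditional.
3. In Regime E, redraw $\sigma^2$ from its full conditional.

A *grow* move splits a uniformly chosen leaf on the candidate at a uniform threshold. A *change* move assigns such a rule to a uniformly chosen internal node. A *prune* move merges a uniformly chosen pair of sibling leaves. A *swap* move exchanges parent and child rules as in Chipman et al. (1998). A *null* move keeps the tree. Impossible proposals are rejected.

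The move probabilities are fixed. Those of null, grow and prune, denoted $q_0,q_g,q_p$, are positive.

### 3.2 Measuring convergence

The chain starts from trivial trees, with the other parameters drawn from their conditional posterior. Let $Z_t$ be the state after $t$ iterations, $\nu_t$ its law given the data, and $F_t$ its regression function. Write $\pi$ for the posterior and $P$ for probability over the sampler's randomness. Define
$$t_{\rm mix}(\varepsilon)=\min\{t:\|\nu_t-\pi\|_{\rm TV}\le\varepsilon\},\qquad
\tau_\Delta=\min\{t:\operatorname{dist}(f^*,\operatorname{span}\{F_0,\dots,F_t\})<\Delta\}.$$
Before time $\tau_\Delta$, every weighted average of the draws has squared error at least $\Delta^2$.

## 4 Leap complexity and posterior concentration

Let $f^*=\sum_{I\subseteq S}f^{I}$ be the ANOVA decomposition, and let $\mathcal I$ be the family of nonempty sets $I$ with $f^I\ne0$. The *leap complexity* is
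$$\ell=\min_{\text{orderings }I_1,I_2,\dots\text{ of }\mathcal I}\ \max_k\,\bigl|I_k\setminus(I_1\cup\dots\cup I_{k-1})\bigr| .$$
For uniform signs, $x_1+x_1x_2+x_1x_2x_3$ has $\ell=1$, while $x_1x_2+x_1x_2x_3x_4$ has $\ell=2$.

For $A\subseteq[d]$, let $\operatorname{core}(A)$ be the union of the members of $\mathcal I$ contained in $A$. Then
$$f_A:=\mathbb E[f^*\mid x_A]=f_{\operatorname{core}(A)} .$$
Call $U$ *closed* if $\operatorname{core}(U)=U$. For closed $U\ne S$, put $k(U)=\min\{|I\setminus U|:I\in\mathcal I,\ I\not\subseteq U\}$. Then
$$\ell=\max_{U\ne S\text{ closed}}k(U).$$
Indeed, the greedy ordering shows that $\ell$ is at most the right side. Conversely, in any ordering, the first set not contained in $U$ adds at least $k(U)$ features.

Fix a maximizer $U^*$, and set $\Delta=\|f^*-f_{U^*}\|>0$.

**Proposition 4.1 (Posterior concentration).** *In Regimes F and E,*
$$\pi\bigl\{A(\mathfrak E)=S,\ \|F-f^*\|^2\le(\log N)^2/N\bigr\}\to1\quad\text{in probability.}$$

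## 5 Mixing time bounds under the Dirichlet prior

Constants may depend on everything that we have declared fixed, but not on $n$, $d$, $\alpha$ or the working variance.

**Theorem 5.1 (Fixed variance).** *There are constants $C_0$ and $C$ such that the following holds in Regime F. For every $\varepsilon\in(0,1)$, with probability tending to one,*
$$N^{-C}\,\alpha\,(d/\alpha)^{\ell}\ \le\ t_{\rm mix}(\varepsilon)\ \le\ N^{C}(d/\alpha)^{\ell}.$$
*Moreover, $P\{\tau_\Delta\le N^{-C}\alpha(d/\alpha)^\ell\}\to0$ in probability.*

**Corollary 5.2.** *Let $d\to\infty$ and $n\ge2C_0v\log d$. Choose $\sigma^2\ge v$ so that $2C_0\log d\le N\le(\log d)^{O(1)}$, and let $\alpha=N^{-C_0}$. With probability tending to one, both $t_{\rm mix}(\varepsilon)$ and $\tau_\Delta$ lie within a factor $(\log d)^{O(1)}$ of $d^\ell$.*

The corollary follows by substitution, with Proposition 4.1 supplying the upper bound on $\tau_\Delta$. The hyperparameters can be chosen without knowing $f^*$. If $n/(\log d)^2\to\infty$, the choices $N=(\log d)^2$ and $\alpha=e^{-\sqrt{\log d}}$ give mixing time $d^{\ell+o(1)}$ for every sparse function.

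**Theorem 5.3 (Estimated variance).** *The conclusions of Theorem 5.1 also hold in Regime E. In particular, with probability tending to one,*
$$d^{\,\xi(\ell-1)+1-o(1)}\le t_{\rm mix}(\varepsilon)\le d^{\,\xi\ell+o(1)} .$$

## 6 A hitting time lower bound under the uniform prior

Let $s\ge3$, let $x$ be uniform on $\{-1,1\}^d$, and take
$$f^*(x)=x_1+\dots+x_s+\tfrac12x_1x_2\cdots x_s .\tag{1}$$
Every relevant feature has a main effect, so $\ell=1$. This function is also easy for greedy trees: on any subcube where it is not constant, it is correlated with a single feature.

**Theorem 6.1 (Uniform prior).** *There are constants $\sigma_0$ and $C_0$ such that the following holds for (1) under the uniform prior. Let $m\ge s$, let $\sigma\ge\sigma_0$ be non-random, and let $d\to\infty$ with $N=n/\sigma^2\ge C_0\log d$. For every $T=o(d^{s-1})$,*
$$P\{\tau_{1/2}>T\}\ge p_m-o_{\mathbb P}(1),\qquad \|\nu_T-\pi\|_{\rm TV}\ge p_m-o_{\mathbb P}(1),$$
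*where*
$$p_m=\prod_{k=0}^{s-1}\frac{(m-k)(s-k)q_g}{(m-k)(s-k)q_g+ks}.$$
*The constant $p_m$ is positive, and equals $1-O(1/m)$ as $m\to\infty$.*

For polylogarithmic $N$, the same data and the same moves therefore need $d(\log d)^{O(1)}$ iterations under one prior and at least order $d^{s-1}$ under the other.

The obstruction comes from the ensemble itself. When trees are plentiful, each main effect is absorbed by its own stump. Detecting the interaction then requires gathering all $s$ features in one tree, through splits that no longer improve the fit. Under the uniform prior, each of these splits costs a factor $d$, even though its feature is already in use. The Dirichlet prior removes that cost.

## 7 Mixing time bounds via occupation measures

We now outline the proofs of Theorems 5.1 and 5.3. We avoid global spectral gap estimates, because the state space contains very large ensembles that fit the signal through irrelevant features. Instead we bound the occupation measure $\sum_{t<T}\nu_t$, in three steps.

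1. *Entropy dissipation.* The Dirichlet forms of the square-root densities of $\nu_t$ sum to at most $N^C$, however long the chain runs. This is the local stationarity principle of Liu et al. (2024), applied to a deterministic scan.
2. *Rearranging known features.* With two trees, a fit can be copied to one tree while the other is rebuilt. Tan et al. (2024a, Section 7) use such paths for additive functions. Under the Dirichlet prior, they cost no power of $d$. On small ensembles with core $U$, the occupation measure is therefore at most a multiple $G_U$ of the unnormalized posterior, plus a remainder whose mass does not grow with $T$. Adding $k(U)$ features opens a route to a much better fit, which bounds $G_U$.
3. *Excursions.* The remainder is too small to produce a visit to the rest of the state space. All other visits begin from a measure dominated by a multiple of the posterior. By invariance, the same multiple controls them for their entire duration.

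Both bounds then follow from posterior mass estimates. Appendices A–C give the details, and Appendix D proves Theorem 6.1.

## 8 Theoretical limitations and future work

- *Hyperparameters.* We need $\alpha\to0$, so the practical choice $\xi=1$ remains open. The exact exponent $\ell$ is proved for $\sigma^2\ge v$. With estimated variance, the two exponents differ by $\xi-1$.
- *Constants.* The exponent $C$ depends on $m$, $s$ and $B$, and can be large. Our results describe scaling in $d$ and do not give practical run lengths.
- *The sampler.* We include null moves, draw the initial parameters from their conditional posterior, and exclude empty leaves by conditioning the prior. Mixing is measured from trivial trees, not from a worst-case state.
- *The features.* Dependent relevant features, and threshold grids that grow with $n$, are not covered.
- *The uniform prior.* Theorem 6.1 gives a separation. It does not determine the exponent for a general function.

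## Appendix A. Posterior estimates

### A.1 Notation

Appendices A–C treat both regimes together. The constants $C,c>0$ may change from line to line and do not depend on $C_0$. We write $X\preceq Y$ if $X\le N^CY$. Put
$$a=\alpha/d,\qquad \rho_0=1,\qquad \rho_k=a^k/\alpha\quad(k\ge1).$$
The sequence $\rho_k$ is nonincreasing. We also use three regime-dependent parameters.

- In Regime F, let $\theta=1$, $\eta=\alpha$ and $K=\infty$.
- In Regime E, fix $\theta\in(1/\xi,v_0/v)$, let $\eta=ad^{1/\theta}$, and fix an integer $K$ with $\eta^{K-m-s}\le a^{s+3}$.

In both cases $\alpha\le\eta<1$. We will meet finitely many quantities that are $\preceq\eta^c$ or $\preceq a^{-C}e^{-cN}$. They all tend to zero, provided in Regime F that $C_0$ is large enough.

Let $R(F)$ be the residual sum of squares. Let $L(F)$ be the likelihood, integrated over $\sigma^2$ in Regime E. Thus
$$L(F)\propto e^{-R(F)/2\sigma^2}\ \text{ in Regime F},\qquad L(F)\propto(b_2+R(F))^{-(n+b_1)/2}\ \text{ in Regime E}.$$
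Put $L_U=L(f_U)$. Let $p$ be the prior and $\Pi$ the unnormalized posterior. We identify a TSE with the set of states having that TSE.

Each update is a $\Pi$-reversible kernel $P_i$. The *conductance* between two TSEs is
$$c(\mathfrak E,\mathfrak E')=\sum_i\int_{\mathfrak E}\Pi(dz)P_i(z,\mathfrak E').$$

We say that $\mathfrak E$ *represents* $F$ if it realizes $F$ with leaf parameters bounded by a fixed, sufficiently large constant. For closed $U$, fix a TSE $\mathfrak E_U$ whose second tree has the cells of $[B]^U$ as its leaves, and whose other trees are trivial. It represents $f_U$.

### A.2 The prior

Under the branching process, a tree has depth at least $k$ with probability at most $2^k\prod_{i<k}\gamma(1+i)^{-\beta}$. Hence the depth has all exponential moments, and the number of splits has all moments. The event on which we condition contains the trivial ensemble, so its probability is bounded below.

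A TSE with at most $s$ active features has bounded size. The formula for Dirichlet moments then gives
$$p(\mathfrak E)\asymp\rho_{|A(\mathfrak E)|}\qquad\text{if }|A(\mathfrak E)|\le s .\tag{2}$$

Let $D$ be the union of $A(\mathfrak E)$ and the $m$ candidates of the next iteration. If $\mathfrak E$ is drawn from the prior, then for every set $V$,
$$p(D\supseteq V)\le C_{|V|}\,\rho_{|V|}.\tag{3}$$
To see this, drop the conditioning and fix the tree shapes, with $k$ splits in total. The $k+m$ split features and candidates are independent draws from $w$. A union bound gives $(k+m)^{|V|}\,\mathbb E\prod_{i\in V}w_i\le(k+m)^{|V|}\rho_{|V|}$. Averaging over $k$ proves (3).

### A.3 Likelihood and posterior mass

**Lemma A.1.** *With probability tending to one, the following statements hold.*

(a) *For closed $U\subsetneq U'$, we have $L_U\le e^{-cN}L_{U'}$. Also, $\sup_FL(F)\le e^{N^2}L_\emptyset$.*

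(b) *If $F$ is a function of $x_A$ with $A\subseteq S$, then $L(F)\preceq L_{\operatorname{core}(A)}$. If also $\|F-f^*\|^2\ge(\log N)^2/N$, then $L(F)\le e^{-c(\log N)^2}L_S$.*

(c) *Every TSE whose active set is a singleton or a subset of $S$ represents its least squares fit.*

(d) *Suppose $\mathfrak E$ represents $F$ and $|A(\mathfrak E)|\le s$. Then $\Pi(\mathfrak E)\succeq\rho_{|A(\mathfrak E)|}L(F)$. If $\mathfrak E^+$ arises from $\mathfrak E$ by a grow move and $|A(\mathfrak E^+)|\le s$, then $c(\mathfrak E,\mathfrak E^+)\succeq\rho_{|A(\mathfrak E^+)|}L(F)$.*

*Proof.* (a) The law of large numbers gives $R(f_U)\le Cn$ and $(R(f_U)-R(f_{U'}))/n\to\|f_{U'}-f_U\|^2>0$. Substitute these in the formulas for $L$.

(b) Let $Q_A$ be the squared length of the projection of the residual vector $y-f_A$ onto the functions of $x_A$. It is the largest amount by which such a function can reduce $R(f_A)$. Given the columns in $A$, the residuals are independent and sub-Gaussian with variance proxy $v$, by Hoeffding's lemma. Writing $e^{|z|^2/2}$ as a Gaussian moment generating function gives
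$$\mathbb E\exp(\theta'Q_A/2v)\le(1-\theta')^{-B^{|A|}/2},\qquad0<\theta'<1 .\tag{4}$$
We may therefore assume that $Q_A\le\log N$ for all $A\subseteq S$.

In Regime E, (4) also gives $\max_{|A|\le K}Q_A=O_{\mathbb P}(\log d)=o_{\mathbb P}(n)$. Hence, uniformly over functions $F$ of $x_A$ with $|A|\le K$,
$$R(F)\ge(1-o(1))nv_0,\qquad L(F)\le L_{\operatorname{core}(A)}\exp\{(1+o(1))Q_A/2v_0\}.\tag{5}$$
The first claim of (b) follows in both regimes.

By a Chernoff bound, we may assume that each cell of $[B]^S$, and each level of each feature, contains at least $cn$ observations. Then $R(F)-R(f^*)\ge cn\|F-f^*\|^2-2Q_S$, which gives the second claim.

(c) The fitted values have sum of squares at most $Cn$, so the cell counts bound the fit uniformly. Up to relabeling of features, only finitely many TSEs are involved. Bounded leaf parameters can therefore be chosen.

(d) Moving the leaf parameters by at most $1/N$ increases $R$ by at most $Cn/N$. This costs a constant factor in $L$, where in Regime E we use (5). The box of such parameters has prior mass $\succeq1$. With (2), this proves the first claim.

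For the second claim, let tree $j$ be the one that grows. The conductance is the integral, over $w$, $\mu_{-j}$ and (in Regime E) $\sigma^2$, of the smaller of the two proposal flows. In each direction, the prior density of the TSE and $w$, multiplied by the proposal probability, is at least a constant times $p(\mathfrak E^+,w)$. This is because the grow proposal supplies the factor $w_i$ for the new split. Both TSEs represent $F$ with the same $\mu_{-j}$, so the box argument bounds both integrated likelihoods from below simultaneously. Integrating and applying (2) finishes the proof. ∎

For closed $U$ and an event $\mathcal S$ concerning $(\mathfrak E,D)$, define
$$M_U(\mathcal S)=\sum_{\mathfrak E:\ \operatorname{core}(A(\mathfrak E))=U,\ |A(\mathfrak E)|\le K}\Pi(\mathfrak E)\,P(\mathcal S\mid\mathfrak E).$$
We write $M_U$ for the total mass. Call a feature $j\notin S$ *spurious* if $\Pi\{A(\mathfrak E)=\{j\}\}>\alpha^{-1/2}L_\emptyset/d$.

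**Lemma A.2.** *With probability tending to one, the following hold for all closed $U$ and all nonempty $V$ with $U\subseteq V\subseteq S$.*

(a) $M_U(D\supseteq V)\preceq\rho_{|V|}L_U$ *and* $M_\emptyset\preceq(\eta/\alpha)L_\emptyset$.

(b) $M_U(D\supseteq V,\ D\not\subseteq S)\preceq\eta\rho_{|V|}L_U$.

(c) *The number of spurious features is $\preceq\alpha^{\theta/2}d$.*

(d) *In Regime E, $M_U(|A(\mathfrak E)|>K-m)\preceq a^{s+2}\rho_{|U|}L_U$.*

*Proof.* *Regime F.* Let $F$ be a function of $x_A$. Put $U=\operatorname{core}(A)$ and $g=F-f_U$. Each observation contributes to $L(F)/L_U$ the factor
$$\exp\{((y-f_U)g-g^2/2)/\sigma^2\}.$$
Since $\sigma^2\ge v$, its mean given $x_A$ is at most one. Hence $\mathbb E[\Pi(\mathfrak E)/L_U]\le p(\mathfrak E)$ for every TSE with core $U$, whatever its size. By (3),
$$p(D\supseteq V,\ D\not\subseteq S)\le Cd\rho_{|V|+1}=C\alpha\rho_{|V|}.\tag{6}$$
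Markov's inequality, with (3) and (6), proves (a) and (b). It also gives $\sum_{j\notin S}\Pi\{A(\mathfrak E)=\{j\}\}\le NL_\emptyset$, which implies (c).

*Regime E.* Choose $\theta'\in(\theta v/v_0,1)$ and put $W_A=\exp(\theta'Q_A/2v)$. By (5), $L(F)\le L_{\operatorname{core}(A)}W_A^{1/\theta}$ for functions $F$ of $x_A$ with $|A|\le K$.

By (4) and Markov's inequality, we may assume for each $j\le K$ that the sum of $W_A$ over sets $A$ with exactly $j$ features outside $S$ is at most $Nd^j$. Since $\theta<1$, the corresponding sum of $W_A^{1/\theta}$ is $\preceq d^{j/\theta}$. Apply (3) to $V\cup(A\setminus S)$. These sets contribute
$$\preceq\rho_{|V|+j}\,d^{j/\theta}L_U$$
to $M_U(D\supseteq V)$. This bound is also valid when $V=\emptyset$. It equals $\rho_{|V|}\eta^jL_U$, with an extra factor $1/\alpha$ when $V=\emptyset$ and $j\ge1$.

Summing over $j$ proves (a). For (b), use (6) in the term $j=0$. For (d), take $V=U$ and sum over $j>K-m-s$. Finally, a spurious feature $j$ has $W_{\{j\}}\ge c\alpha^{-\theta/2}$, which gives (c). ∎

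*Proof of Proposition 4.1.* By Lemma A.1(d), the total mass of $\Pi$ is $\succeq\rho_sL_S$. We bound four sets of states.

- States with active set $S$ and squared error above $(\log N)^2/N$ have mass at most $C\rho_se^{-c(\log N)^2}L_S$.
- States with core $S$, an active feature outside $S$, and at most $K$ active features have mass $\preceq\eta\rho_sL_S$.
- States with a smaller core and at most $K$ active features have mass $\preceq\alpha^{-1}e^{-cN}L_S$.
- In Regime E, states with more than $K$ active features have prior mass at most $Cd^{K+1}\rho_{K+1}=C\alpha^K$. The ratio of any model density to the true density has mean one. The true density is $\preceq L_S$, as one sees by restricting $\sigma^2$ to within $1/n$ of $v_0$. By Markov's inequality, these states have mass $\preceq\alpha^KL_S\le a^{s+3}L_S$ with probability tending to one.

Each bound is negligible relative to the total mass. ∎

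## Appendix B. Local stationarity of backfitting

In Appendices B and C we fix data satisfying the conclusions of Appendix A. Put $h_t=d\nu_t/d\Pi$ and $u_t=\sqrt{h_t}$. Define the Dirichlet form
$$\mathcal H(u)=\sum_i\iint(u(z)-u(z'))^2\,\Pi(dz)P_i(z,dz').$$
A *block* is one of $\mu_1,\dots,\mu_m$, $w$ or, in Regime E, $\sigma^2$.

**Lemma B.1.** $\sum_{t\ge0}\mathcal H(u_t)\preceq1$.

*Proof.* Suppose an update $P_i$ takes the density $u^2$ to $u'^2$. Let $\delta$ be the resulting decrease in relative entropy with respect to $\pi$. Then $\delta$ is the relative entropy of $u(z)^2\Pi(dz)P_i(z,dz')$ with respect to $u'(z')^2\Pi(dz)P_i(z,dz')$. Relative entropy dominates squared Hellinger distance, so
$$\iint(u(z)-u'(z'))^2\,\Pi(dz)P_i(z,dz')\le\delta .$$

The kernel $P_i$ dominates $q_0$ times the kernel that redraws its block from the full conditional. The function $u'$ does not depend on that block. Hence $q_0\|u-u'\|^2_{L^2(\Pi)}\le\delta$.

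It follows that every square-root density arising during iteration $t$ is within squared distance $C\delta_t$ of $u_t$, where $\delta_t$ is the entropy decrease over that iteration. The triangle inequality gives $\mathcal H(u_t)\le C\delta_t$. Finally, $\sum_t\delta_t\le\log(1/\pi(\mathfrak E_\emptyset))\preceq1$ by Lemma A.1(a,d). ∎

Call a TSE *tame* if its active set is a subset of $S$, or consists of one non-spurious feature outside $S$. Let $\bar u(\mathfrak E)$ be the mean of $u$ under $\pi(\cdot\mid\mathfrak E)$.

**Lemma B.2.** *For every $u\in L^2(\Pi)$, with sums over tame TSEs,*
$$\sum_{\mathfrak E}\int_{\mathfrak E}(u-\bar u(\mathfrak E))^2d\Pi+\sum_{\mathfrak E,\mathfrak E'}c(\mathfrak E,\mathfrak E')(\bar u(\mathfrak E)-\bar u(\mathfrak E'))^2\preceq\mathcal H(u).$$

*Proof.* By the triangle inequality and invariance, the second sum is at most a constant times $\mathcal H(u)$ plus a constant times the first sum. Because of the null move, it suffices to prove that, under $\pi(\cdot\mid\mathfrak E)$,
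$$\operatorname{Var}(u)\preceq\sum_{\text{blocks}}E\operatorname{Var}(u\mid\text{all other blocks}).\tag{7}$$
Given $\mathfrak E$, the block $w$ is independent of the others. By the Efron–Stein inequality, we may ignore it.

*Step 1: Fixed $\sigma^2$.* Here (7) is a standard Gaussian estimate (compare Amit, 1996). The precision matrix $\Lambda$ of $\mu$ has eigenvalues between $\sigma_\mu^{-2}$ and $\sigma_\mu^{-2}+mn/\sigma^2$. Let $\Theta_j$ be the orthogonal projection onto the image of block $j$ under $\Lambda^{1/2}$.

After whitening, conditional expectation given $\mu_{-j}$ acts on the $k$th Hermite chaos as $(I-\Theta_j)^{\otimes k}$. For $k\ge1$,
$$I-(I-\Theta_j)^{\otimes k}\ge\Theta_j\otimes I^{\otimes(k-1)},\qquad
\sum_j\Theta_j=\Lambda^{1/2}\Lambda_{\rm diag}^{-1}\Lambda^{1/2}\ge\frac{\lambda_{\min}(\Lambda)}{\lambda_{\max}(\Lambda)}I,$$
where $\Lambda_{\rm diag}$ is the block diagonal part of $\Lambda$. Summing over $j$ proves (7) with the factor $1+mn\sigma_\mu^2/\sigma^2$.

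*Step 2: Estimated $\sigma^2$.* Put $\omega=1/\sigma^2$. Given any $\mu$, the event $\mathcal G=\{\omega\le n^2\}$ has probability at least $1/2$. Compare $u(\mu,\omega)$ with $u(\mu,\omega')$, where $\omega'$ is drawn given $\mu$ and $\mathcal G$. This gives
$$\operatorname{Var}(u)\le C\{E\operatorname{Var}(u\mid\mu)+\operatorname{Var}(u\mid\mathcal G)\}.$$
Conditioning on $\mathcal G$ at most doubles the right side of (7). We may therefore work conditionally on $\mathcal G$.

Consider the Gibbs transition $\omega\to\mu\to\omega'$. Let $R_{\min}$ be the least squares residual for $\mathfrak E$, so that $R_{\min}\ge cn$ by (5). By Lemma A.1(c), the event $\{R\le R_{\min}+1\}$ has probability $\succeq1$ under the prior for $\mu$. Its probability given $\omega$ is no smaller, because the likelihood decreases in $R$.

On this event, the density of $\omega'$ on $(0,n^2]$ is at least a constant times the gamma density with shape $(n+b_1)/2$ and rate $(b_2+R_{\min}+1)/2$. The reversible chain $\omega\to\omega'$ thus has a Doeblin constant $\succeq1$. Its norm on centered functions is $r^2$, where $r$ is the maximal correlation of $\omega$ and $\mu$. Hence $1-r\succeq1$.

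On centered functions, the sum of the conditional expectations given $\omega$ and given $\mu$ has norm at most $1+r$. Therefore
$$(1-r)\operatorname{Var}(u)\le E\operatorname{Var}(u\mid\omega)+E\operatorname{Var}(u\mid\mu).$$
Apply Step 1 to the first term, using $\omega\le n^2$. ∎

Fix a horizon $T\le a^{-s-1}$. For closed $U$, put
$$g_{t,U}=2\bar u_t(\mathfrak E_U)^2,\qquad G_U=\sum_{t<T}g_{t,U}.$$

**Lemma B.3.**

(a) *Let $\mathfrak E$ have active set $A\subseteq S$ and core $U$. Then $\sum_t\int_{\mathfrak E}(u_t-\bar u_t(\mathfrak E_U))^2d\Pi\preceq1$.*

(b) *The sum of the same quantity over all remaining tame TSEs, with $U=\emptyset$, is $\preceq\alpha^{-1/2}$.*

(c) *For every closed $U$, we have $G_U\preceq T/(\rho_{|U|}L_U)$. For $U\ne S$, we also have $G_U\preceq1/(\rho_{|U|+k(U)}L_U)$.*

*Proof.* (a) Let $\hat F$ be the least squares fit for $\mathfrak E$. Then $\Pi(\mathfrak E)\le C\rho_{|A|}L(\hat F)\preceq\rho_{|A|}L_U$. Join $\mathfrak E$ to $\mathfrak E_U$ by the following path of bounded length.

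1. Grow tree 1, using features of $U$, until each leaf lies within a cell of $[B]^U$.
2. Prune all other trees to their roots.
3. Grow tree 2 into the second tree of $\mathfrak E_U$.
4. Prune tree 1 to its root.

All active sets on this path are subsets of $A$. The TSEs in the first stage represent $\hat F$, and those in the later stages represent $f_U$. By Lemma A.1(d), every edge has conductance $\succeq\Pi(\mathfrak E)$. Cauchy–Schwarz along the path, followed by Lemmas B.2 and B.1, proves (a).

(b) Let the active set be $\{j\}$, and prune to $\mathfrak E_\emptyset$. Every TSE on this path is tame and represents the constant $f_\emptyset$. Each edge therefore has conductance $\succeq L_\emptyset/d\ge\alpha^{1/2}\Pi(\mathfrak E)$. Paths for different $j$ share no edges, so each edge is used a bounded number of times. Sum the Cauchy–Schwarz bounds and apply the same two lemmas.

(c) By Jensen's inequality, $\bar u_t(\mathfrak E_U)^2\le1/\Pi(\mathfrak E_U)$. This gives the first bound.

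For the second, choose $I\in\mathcal I$ with $|I\setminus U|=k(U)$, and let $U'=U\cup I$, which is closed. Join $\mathfrak E_U$ to $\mathfrak E_{U'}$ by the four stages above, growing the second tree of $\mathfrak E_{U'}$ in stage 3. Every TSE on the path represents $f_U$ and has active set within $U'$. Every edge thus has conductance $\succeq\rho_{|U'|}L_U$. Consequently
$$G_U\preceq G_{U'}+\frac1{\rho_{|U'|}L_U}\preceq\frac{Te^{-cN}+1}{\rho_{|U'|}L_U},$$
and $Te^{-cN}\le1$. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.3

### C.1 Set-up

Let $A_t$ and $U_t$ be the active set and core of $Z_t$. Iteration $t$ leads from $Z_t$ to $Z_{t+1}$. Let $D_t$ be the union of $A_t$ and the candidates of that iteration, so that $A_{t+1}\subseteq D_t$.

Suppose $A_t\ne\emptyset$. By the Dirichlet update, each candidate equals a specified inactive feature with probability at most $a$. In particular, it is inactive with probability at most $\alpha$.

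When $Z_t$ is tame, *mark* time $t$ with probability $(1-g_{t,U_t}/h_t(Z_t))_+$, using independent randomness. Other times are unmarked. We have
$$(h_t-g_{t,U})_+\le2(u_t-\bar u_t(\mathfrak E_U))^2 .$$
By Lemma B.3, the expected number of marked times is therefore $\preceq\alpha^{-1/2}$. The expected number with $A_t\subseteq S$ is $\preceq1$.

Say that iteration $t$ *fails* if one of the following occurs.

- **(F1)** Time $t$ is marked and $Z_{t+1}$ is not tame.
- **(F2)** Time $t$ is unmarked, $D_t\not\subseteq S$, and $U_{t+1}\ne U_t$.
- **(F3)** $|A_t|>K-m$.

Let $\zeta$ be the first failing iteration. Define the measure
$$\Gamma_U(\cdot)=\sum_{t<T}P\{Z_t\in\cdot\,,\ U_t=U,\ t\text{ unmarked},\ t\le\zeta\}.$$
It is supported on states with at most $K$ active features. The events in its definition do not depend on the randomness of iteration $t$.

### C.2 Domination of the occupation measure

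**Lemma C.1.** *We have $\Gamma_U\le G_U\Pi$ for every closed $U$. Also, $P\{\zeta<T\}\to0$.*

*Proof.* *Step 1: Domination.* On tame states, the inequality follows from the definition of the marks.

Now suppose that $t\le\zeta$ and $Z_t$ is not tame. Let $t'<t$ be the last tame time, which exists because $Z_0$ is tame. Iteration $t'$ did not fail, so $t'$ is unmarked by (F1). The times $t'+1,\dots,t$ are unmarked too. Each of the iterations $t',\dots,t-1$ ends with an active feature outside $S$. By (F2), the core stayed constant throughout.

Hence, for a set $\mathcal S$ of non-tame states,
$$\Gamma_U(\mathcal S)\le\sum_{t'<T}g_{t',U}\sum_{r\ge1}P_\Pi\{Z_0\text{ tame},\ Z_1,\dots,Z_r\text{ not tame},\ Z_r\in\mathcal S\},$$
where $P_\Pi$ is the stationary path measure with marginal $\Pi$. Shift the $r$th event back by $r$ steps. The shifted events are disjoint subsets of $\{Z_0\in\mathcal S\}$. The inner sum is therefore at most $\Pi(\mathcal S)$.

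*Step 2: Failures of type (F1).* To leave the tame states from a nonempty active set, an inactive candidate must be drawn. This has probability at most $m\alpha$.

From the trivial ensemble, either two candidates must differ or the first must be spurious. The former has probability at most $m\alpha$. The first candidate is uniform, so the latter has probability $\preceq\alpha^{\theta/2}$. Multiplying by the expected numbers of marks gives a total $\preceq\alpha^{1/2}+\alpha^{\theta/2}$.

*Step 3: Failures of type (F3).* These occur only in Regime E, and only at unmarked times. By Step 1 and Lemmas A.2(d) and B.3(c), a first failure of this type has probability at most
$$\sum_UG_UM_U(|A(\mathfrak E)|>K-m)\preceq Ta^{s+2}\le a .$$

*Step 4: Remaining failures of type (F2).* Let $U_t=U$. If $U_{t+1}\not\subseteq U$, then $D_t\supseteq U\cup I$ for some $I\in\mathcal I$ with $I\not\subseteq U$. A first failure of this kind has probability at most
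$$\sum_{U\ne S}\ \sum_{I\not\subseteq U}G_UM_U(D\supseteq U\cup I,\ D\not\subseteq S)\preceq\eta,$$
by Lemma A.2(b) and the second bound of Lemma B.3(c).

Otherwise $U_{t+1}\subsetneq U$, and $|A_{t+1}|\le K$ because (F3) does not occur. By Step 1 and the invariance of $\Pi$, this case has probability at most
$$\sum_UG_U\sum_{U'\subsetneq U}M_{U'}\preceq a^{-2s-2}e^{-cN}.$$
All four bounds tend to zero. ∎

### C.3 Mixing time upper bound

Lemmas A.2(a) and B.3(c) give $G_UM_U\preceq a^{-k(U)}$ for nonempty closed $U\ne S$. They also give $G_\emptyset M_\emptyset\preceq\eta a^{-k(\emptyset)}$. By Lemma A.2(b), $G_SM_S(D\not\subseteq S)\preceq T\eta$.

Count separately the times after a failure, the marked times, and the remaining times. This gives
$$\frac1T\sum_{t<T}P\{A_t\ne S\}\le P\{\zeta<T\}+N^C\Bigl(\frac{\alpha^{-1/2}+a^{-\ell}}T+\eta\Bigr).$$
Take $T=\lceil N^{C'}a^{-\ell}\rceil$ with $C'$ large. This is at most $a^{-s-1}$, after enlarging $C_0$ in Regime F. The right side then tends to zero.

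Combine this with Lemma B.3(a), summed over the finitely many TSEs with active set $S$. There is a time $t<T$ at which, with $b=\bar u_t(\mathfrak E_S)$,
$$\|u_t-b\,\mathbf 1\{A(\mathfrak E)=S\}\|_{L^2(\Pi)}=o(1).$$
Since $\|u_t\|_{L^2(\Pi)}=1$, Cauchy–Schwarz gives $\|h_t-b^2\mathbf 1\{A(\mathfrak E)=S\}\|_{L^1(\Pi)}=o(1)$.

Thus $\nu_t$ is within $o(1)$ of $\pi(\cdot\mid A(\mathfrak E)=S)$ in total variation. By Proposition 4.1, it is within $o(1)$ of $\pi$. This proves the upper bound.

### C.4 Hitting time lower bound

Let $\tau=\min\{t:U_t\not\subseteq U^*\}$. For $t<\tau$, the set $A_t$ contains no $I\in\mathcal I$ with $I\not\subseteq U^*$. Hence $F_t$ is orthogonal to $f^*-f_{U^*}$. Since $\langle f^*,f^*-f_{U^*}\rangle=\Delta^2$, we have $\tau_\Delta\ge\tau$.

Suppose that $\tau\le T\le\zeta$, and put $t=\tau-1$. Some $I\in\mathcal I$ satisfies $I\subseteq D_t$, $I\not\subseteq A_t$ and $|I\setminus U^*|\ge\ell$. There are three cases.

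- If $A_t=\emptyset$, the candidates must contain $I$. Over all times, this has probability at most $CT\rho_\ell=CTa^\ell/\alpha$.
- If $t$ is marked and $A_t\ne\emptyset$, an inactive feature of $S$ must be drawn. Over all times, this has probability $\preceq\alpha^{-1/2}a\le\alpha^{1/2}$.
- If $t$ is unmarked, Lemmas C.1, A.2(a) and B.3(c) bound the total probability by
$$\sum_{U\subseteq U^*}\ \sum_{I\not\subseteq U^*}G_UM_U(D\supseteq U\cup I)\preceq T\max_U\frac{\rho_{|U|+\ell}}{\rho_{|U|}}\le\frac{Ta^\ell}\alpha .$$

Take $T=\lfloor N^{-C'}\alpha a^{-\ell}\rfloor$ with $C'$ large. Then $P\{\tau\le T\}\to0$. Before time $\tau$, the active set differs from $S$. Proposition 4.1 therefore gives $\|\nu_t-\pi\|_{\rm TV}\to1$, uniformly over $t\le T$. This completes the proofs of Theorems 5.1 and 5.3. ∎

## Appendix D. Proof of Theorem 6.1

We keep the notation $L$, $p$ and $\Pi$, now for the uniform prior. The depth of a TSE is the largest depth of its trees. The depth bound in Section A.2 and a union bound show that, for fixed $C$ and $k$,
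$$\sum_{\mathfrak E\text{ with at least }k\text{ splits on }S}p(\mathfrak E)\,C^{\operatorname{depth}(\mathfrak E)}=O(d^{-k}).\tag{8}$$

### D.1 Posterior mass

For $U\subseteq S$, let $\phi_U=\sum_{i\in U}x_i$. Call $\mathfrak E$ *$U$-admissible* if $A(\mathfrak E)\cap S\subseteq U$ and no tree uses every feature of $S$.

**Lemma D.1.** *For a suitable $\sigma_0$, every $U$-admissible $\mathfrak E$ has the following properties.*

(a) *For integers $0\le r\le\min\{|A(\mathfrak E)|+1,\,s+2\}$,*
$$\mathbb E[\Pi(\mathfrak E)/L(\phi_U)]\le p(\mathfrak E)\,C^{1+\operatorname{depth}(\mathfrak E)}N^{-r/2}.$$

(b) *Suppose some $i\in U$ is never split on, or is split on exactly once and not at a root. Then $\mathbb E[\Pi(\mathfrak E)/L(\phi_U)]\le p(\mathfrak E)e^{-N/32}$.*

*Proof.* Put $M=s+1$, $M'=2^{s/2+3}M$ and $\sigma_0^2=\max\{2v_0,\,8(M+M')^2\}$. Fix leaf parameters, and let $g=F-\phi_U$ and $\varrho=f^*-\phi_U$. Then $|\varrho|\le M$. We first show that
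$$\mathbb E[L(F)/L(\phi_U)]\le\exp\{-\tfrac N8\,\mathbb E\min(g^2,1)\}.\tag{9}$$

After averaging over the noise, one observation contributes at most $e^\psi$, where $\psi=(\varrho g-g^2/4)/\sigma^2$. Fix the features outside $S$ and average over the $2^s$ values of $x_S$. By admissibility, $\varrho g$ has average zero.

If $|g|\le M'$ at all these points, then $|\psi|\le(M+M')|g|/\sigma^2\le1$. Using $e^\psi\le1+\psi+\psi^2$, the average of $e^\psi$ is at most $1-\operatorname{avg}(g^2)/(8\sigma^2)$.

Otherwise, $e^\psi\le1-M'^2/(16\sigma^2)$ at one point, while $e^\psi\le1+2M^2/\sigma^2$ everywhere. The average is then at most $1-2M^2/\sigma^2$. The two cases together prove (9).

In case (b), there is a half-cube, defined by a feature other than $x_i$, on which flipping $x_i$ does not change $F$. The flip changes $g$ by $2$ there. Thus $\mathbb E\min(g^2,1)\ge1/4$, and (9) gives (b).

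For (a), build $\mathfrak E$ by grow moves. The first use of each feature enlarges the span of the leaf indicators, so we can choose $r$ linearly independent indicators. The partition that they generate has $r$ atoms on which their values form a nonsingular integer matrix. Each atom has probability at least $\delta=2^{-r\operatorname{depth}(\mathfrak E)}$.

Draw $X_k$ uniformly from the $k$th atom. By Jensen's inequality, the right side of (9) is at most
$$\mathbb E\exp\Bigl\{-\frac{N\delta}8\sum_{k\le r}\min(g(X_k)^2,1)\Bigr\}.$$
For fixed $X_1,\dots,X_r$, the vector $(g(X_k))_{k\le r}$ has bounded density under the leaf prior, because the determinant has absolute value at least one. Its prior average is therefore at most $C(N\delta)^{-r/2}+e^{-N\delta/8}\le C(N\delta)^{-r/2}$. This proves (a). ∎

A *stump ensemble on $U$* has one single-split tree for each $i\in U$, and all its other trees are trivial. There are finitely many such ensembles.

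Write the leaf values of a stump on $x_i$ in tree $k$ as $\kappa_k\pm\lambda_i$. Write the value of a trivial tree $k$ as $\kappa_k$. Put
$$\vartheta_0=\sqrt N\sum_k\kappa_k,\qquad\vartheta_i=\sqrt N(\lambda_i-1)\quad(i\in U).$$
For any tree $j$, the pair $(\kappa_{-j},\vartheta)$ parametrizes $\mu$. In these coordinates,
$$\log\frac{L(F)}{L(\phi_U)}=\frac{\vartheta^\top\Xi_U}\sigma-\frac12\vartheta^\top\hat\Sigma_U\vartheta .$$
Here $\Xi_U$ is $n^{-1/2}$ times the sum of $(y-\phi_U(x))(1,x_U)$ over the observations, so $\Xi_U=O_{\mathbb P}(1)$. The matrix $\hat\Sigma_U$ is the empirical Gram matrix of $(1,x_U)$, which tends to the identity.

Two facts follow. First, the posterior of $(\kappa_{-j},\vartheta)$ given $\mathfrak E$ is Gaussian, with mean $O_{\mathbb P}(1)$ and covariance eigenvalues bounded away from zero and infinity. Second,
$$\Pi(\mathfrak E)\asymp_{\mathbb P}d^{-|U|}N^{-(|U|+1)/2}L(\phi_U).\tag{10}$$

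Let $\mathcal B_{\mathfrak E}$ consist of the TSEs in which each tree uses no feature of $S$ other than the one, if any, used by the same tree of $\mathfrak E$. Every member other than $\mathfrak E$ either omits a feature of $U$ or has an active set strictly containing $U$. Lemma D.1, with $r=|U|+2$ in the latter case, together with (8) and (10) gives
$$\Pi(\mathcal B_{\mathfrak E}\setminus\{\mathfrak E\})=O_{\mathbb P}(N^{-1/2})\,\Pi(\mathfrak E).\tag{11}$$
Here and below, the terms $e^{-N/32}$ are negligible because $N\ge C_0\log d$.

Let $\mathcal B^*$ consist of the $S$-admissible TSEs in which some tree uses $s-1$ features of $S$. At least $s-2$ of these features have a non-root split. Unless Lemma D.1(b) applies, each of them is split on at least twice, and every feature of $S$ is used. There are then at least $2s-2$ splits on $S$. Taking $r=s+1$, we obtain for any stump ensemble $\mathfrak E$ on $S$ that
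$$\Pi(\mathcal B^*)=O_{\mathbb P}(d^{-(s-2)})\,\Pi(\mathfrak E).\tag{12}$$

We now restrict to data events of probability arbitrarily close to one on which these estimates hold with fixed constants, and on which the empirical moments of $x_S$ and its covariances with $y$ converge.

### D.2 Reaching a stump ensemble

Call a sequence of sub-probability laws *warm at $\mathfrak E$* if it is contiguous to $\pi(\cdot\mid\mathfrak E)$. Equivalently, for every $\varepsilon>0$ there is a constant $H$ such that, eventually, the law is at most $H\pi(\cdot\mid\mathfrak E)$ after removing mass $\varepsilon$. By invariance, the part that remains is at most $H\Pi/\Pi(\mathfrak E)$ at all later times. The initial law is warm at the trivial ensemble.

Call a tree update *relevant* if its candidate lies in $S$. This happens with probability $s/d$, independently of the past.

*Step 1: Waiting.* Start from a law that is warm at a stump ensemble $\mathfrak E$ on $U$. Until the next relevant update, the chain stays in $\mathcal B_{\mathfrak E}$. That update occurs within $H'd$ updates, except with probability at most $e^{-sH'}$.

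Sum over its possible times. Apart from mass $\varepsilon+e^{-sH'}$, the law just before it is supported on $\mathcal B_{\mathfrak E}$ and is at most $sHH'\,\Pi/\Pi(\mathfrak E)$. By (11), this law is again warm at $\mathfrak E$.

*Step 2: A relevant update of a trivial tree $j$.* Unless the move is a grow, only $\mu_j$ is redrawn, which preserves warmness.

Suppose a stump on $i\in S$ is proposed. The factors $1/d$ in the prior and the proposal cancel. By Gaussian integration, uniformly for $(\kappa_{-j},\vartheta)$ in a compact set, the Metropolis–Hastings ratio is within constant factors of
$$N^{-1/2}\exp\{(1+o(1))N\hat\lambda^2/2\}.$$
Here $\hat\lambda$ is the least squares slope of the partial residual on $x_i$. Warmness makes $(\kappa_{-j},\vartheta)$ tight.

If $i\in U$, then $\hat\lambda=O(N^{-1/2})$. The proposal is rejected with probability tending to one, and warmness is preserved.

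If $i\notin U$, then $\hat\lambda\to1$. The proposal is accepted with probability tending to one, giving a stump ensemble $\mathfrak E'$ on $U\cup\{i\}$. By the Gaussian description above, the laws of $\mu_{-j}$ under $\pi(\cdot\mid\mathfrak E)$ and $\pi(\cdot\mid\mathfrak E')$ are mutually contiguous. Since $\mu_j$ is then drawn from its full conditional, the new law is warm at $\mathfrak E'$.

*Step 3: Counting.* The waiting times are geometric with diverging mean. Hence the trees hit by any fixed number of successive relevant updates are asymptotically independent and uniform. Their candidates are uniform on $S$, and their move types are independent.

When there are $k$ stumps, a relevant update adds a new stump with limiting probability $(m-k)(s-k)q_g/(ms)$. It hits an existing stump with limiting probability $k/m$, and we discard that event. Otherwise the ensemble is unchanged.

Apply Steps 1 and 2 along each finite history of relevant updates. For every $\varepsilon>0$, with probability at least $p_m-\varepsilon-o(1)$, the chain arrives at a stump ensemble on $S$ with a warm law. Up to that time, no tree has used more than one feature of $S$.

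### D.3 Conclusion

The first time that a tree uses all of $S$ must be a relevant update made from a state in $\mathcal B^*$. Start from a law that is at most $H\pi(\cdot\mid\mathfrak E)$, where $\mathfrak E$ is a stump ensemble on $S$. By (12), such an update occurs within the next $mT$ tree updates with probability at most
$$mT\cdot\frac sd\cdot H\,\frac{\Pi(\mathcal B^*)}{\Pi(\mathfrak E)}=O(Td^{-(s-1)})=o(1).$$

Thus, with probability at least $p_m-o_{\mathbb P}(1)$, all of $Z_0,\dots,Z_T$ are $S$-admissible. Their regression functions are orthogonal to $x_1\cdots x_s$, so $\tau_{1/2}>T$ on this event.

Finally, by (9), the $S$-admissible TSEs have total mass $O_{\mathbb P}(L(\phi_S))$. The box argument of Lemma A.1(d) shows that a full tree on $S$ has mass at least
$$d^{-2^s}N^{-C}L(f^*)\ge e^{cN}L(\phi_S),$$
with probability tending to one when $C_0$ is large. The admissible TSEs therefore have vanishing posterior probability. This gives the total variation bound. ∎
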